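# Attention Recovers Cardinality: Any Non-Constant Features Separate All Nodes of a Randomly Perturbed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer in a Graph Neural Network (GNN) sees the distribution of features in a neighborhood but not its cardinality. Attention-based GNNs are therefore weaker than the Weisfeiler-Lehman test in the worst case. We prove that, after a small random perturbation of an arbitrary graph, constant features are the only input on which they must fail. Add a random 3-regular graph to any graph on $n$ nodes. With high probability, for *every* non-constant feature assignment, even one chosen after seeing the random edges, a plain Graph Attention Network with $O(\log n)$ layers distinguishes all nodes. It also computes every cardinality exactly and identifies the perturbed graph up to isomorphism. If no feature value is nearly universal, $O(\log\log n)$ layers suffice for 99% of the nodes. We prove the same separation for all graphs with independent edges whose probabilities stay $(1+\delta)\log n/n$ away from 0 and 1. The degree 3, the threshold $\log n/n$ and the orders of the depth bounds are optimal.

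## 1 Introduction

GNNs learn from relational data by passing messages along edges. Many of them, including the Graph Attention Network (GAT) (Veličković et al. 2018), average the incoming messages with softmax weights.

Zhang and Xie (2019) identified the price of this normalization. One attention layer cannot separate two neighborhoods with the same central feature and the same feature distribution, whatever their cardinalities. They concluded that attention-based GNNs fall short of the 1-dimensional Weisfeiler-Lehman (1-WL) test, and proposed Cardinality Preserved Attention (CPA) to supply the missing number.

Their experiments contain a contrast that a one-layer theorem does not address. On social networks with constant features, plain attention is at chance level. On four labeled bioinformatics datasets it is within six points of the best CPA model, although 29% to 57% of the neighborhoods are of the colliding kind. So it is natural to ask when the loss survives depth. Later layers receive finer features, and they might recover what the first layer discarded.

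In this work, we answer this question for arbitrary graphs under a small random perturbation, with worst-case features. The answer is all or nothing. Constant features stay constant, and every other input allows plain attention to distinguish all nodes. Our contributions are the following:

- We prove this dichotomy for any graph with three random edges added per node (Theorem 1). We also prove it for independent edges, down to the connectivity threshold (Theorem 2).
- We deduce that an unmodified GAT computes all cardinalities and a complete isomorphism invariant on these graphs (Corollaries 1 and 2).
- We show that the amount of noise and the order of the depth are optimal (Theorem 3). The depth bound of Theorem 1 cannot be improved by any message-passing GNN, including CPA.

## 2 Preliminaries

### 2.1 Notations

Graphs are undirected and loopless, with node set $V=\{1,\dots,n\}$. Parallel edges are allowed. The multiset $\tilde{\mathcal N}(v)$ contains $v$ once and each neighbor with its edge multiplicity. For $S\subseteq V$, let $N_v(S)$ count the elements of $\tilde{\mathcal N}(v)$ in $S$. The *cardinality* at $v$ is $D_v=N_v(V)$, and the *share* of $S$ at $v$ is $\pi_v(S)=N_v(S)/D_v$.

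For a partition $P$ of $V$, we use four quantities:

- $k(P)$, the number of classes;
- $s(P)$, the number of nodes outside a largest class;
- $w(P)$, the number of nodes in classes of size at least 2;
- $H(P)=\sum_{A\in P}\frac{|A|}{n}\log\frac{n}{|A|}$, the entropy.

Features $x=(x_v)$ come from a countable set, and $s(x)$ refers to the partition by feature value. Thus $x$ is non-constant exactly when $s(x)\ge1$. Logarithms are natural. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

### 2.2 Graph Neural Networks

**General GNNs.** A message-passing GNN starts from an encoding $h_v^0$ of $x_v$. It computes $h_v^{l}$ as a function of $h_v^{l-1}$ and the multiset of the neighbors' embeddings.

**Attention-Based GNNs.** We use the aggregator analyzed by Zhang and Xie, without degree input or skip connections:

$$
h_v^{l}=f^l\Big(\sum_{u\in\tilde{\mathcal N}(v)}\alpha_{vu}h_u^{l-1}\Big),\qquad
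\alpha_{vu}=\frac{\exp Att(h_v^{l-1},h_u^{l-1})}{\sum_{y\in\tilde{\mathcal N}(v)}\exp Att(h_v^{l-1},h_y^{l-1})}. \tag{1}
$$

GAT uses $Att(h,h')=\mathrm{LeakyReLU}(\mathbf a^\top[\mathbf Wh\,\|\,\mathbf Wh'])$ with negative slope $1/5$.

### 2.3 Related Works

Xu et al. (2019) showed that mean aggregation captures distributions. Zhang and Xie (2019) extended this to attention. They and Corso et al. (2020) restore cardinality by changing the aggregator. Schönherr and Lutz (2025) characterize mean GNNs by a modal logic of ratios. These works concern worst-case graphs.

For 1-WL, which does see cardinalities, Babai, Erdős and Selkow (1980) proved that all nodes of almost every graph are distinguished. Following Gaudio, Rácz and Sridhar (2022), Anastos, Kwan and Moore (2024) proved this for any graph whose node pairs are flipped with probability between $(1+\delta)\log n/n$ and $1/2$. For $O(n)$ random flips they obtain a canonical labeling by a stronger algorithm based on 2-WL. Theorem 2 implies their 1-WL result. It uses a weaker aggregator and holds for all non-constant inputs simultaneously.

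The closest work with adversarial features is by Isaev et al. (2026). On a random $d$-regular graph with $d_0\le d\le n/2$, where $d_0$ is a large constant, they show that 1-WL separates all nodes from any non-trivial coloring within $2\,\mathrm{diam}+3$ rounds. They report a barrier to their technique at $d=3$. On regular graphs there is no cardinality to lose. Theorem 1 allows an arbitrary base graph, hence arbitrary variation in cardinality, and every fixed $d\ge3$. It does not cover growing $d$ or give their explicit round count.

We borrow from Isaev et al. the plan of first spreading a small color class and then coarsening partitions between rounds. Our Lemma 3 adapts the entropy method by which Backhausz and Szegedy (2018) showed that random regular graphs do not approximately cover bounded weighted graphs.

Random node features also increase expressive power (Abboud et al. 2021). In our setting the features contain no randomness, and the network cannot tell random edges from original ones.

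## 3 Discriminative Power of Deep Attention-Based GNNs

This section reduces the problem to a process on partitions. All proofs are in the appendix.

### 3.1 Refinement by Distributions

Define colors by $\chi_0(v)=x_v$ and

$$
\chi_{l+1}(v)=\big(\chi_l(v),\ \text{the distribution of }\chi_l\text{ on }\tilde{\mathcal N}(v)\big).
$$

The next lemma is essentially a multi-layer form of Zhang and Xie's theorem.

**Lemma 1.** *In every attention-based GNN, $h_v^l$ is a function of $\chi_l(v)$. Conversely, there is a single-head GAT with embeddings in $\mathbb R^2$ such that, over all graphs, $h_v^l$ determines $\chi_l(v)$ and $\sum_v h_v^l$ determines the multiset of colors $\chi_l$.*

Here $f^l$ may be any function. On a finite family of inputs, it can be taken to be a ReLU multi-layer perceptron by interpolation.

One round replaces a partition $P$ by a partition $P'$. Two nodes lie in the same class of $P'$ if they lie in the same class of $P$ and give every class of $P$ the same share. This operation is *monotone*: if $P$ refines $Q$, then $P'$ refines $Q'$. Its fixed points are the lumpings (Kemeny and Snell 1960) of the walk that moves from $v$ to a uniform element of $\tilde{\mathcal N}(v)$.

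### 3.2 Depth Alone Does Not Recover Cardinality

If $x$ is constant, then every $\chi_l$ is constant. Non-constant features can fail almost as badly. Take any simple graph and replace each node by two adjacent copies, with features 0 and 1. Join all copies of adjacent nodes. Every neighborhood is now half 0 and half 1. So there are two colors at every depth, whatever the original graph was.

This example depends on a match between the graph and the features. An adversary who sees a graph has $n^{(1-o(1))n}$ partitions in which to look for such a match. We therefore ask:

**Q1.** *How much must a graph be perturbed before no non-constant input defeats attention?*

**Q2.** *How many layers are then needed, and would access to cardinality reduce that number?*

## 4 Cardinality Recovery on Perturbed Graphs

### 4.1 Two Models of Noise

**Model 1 (Sparse).** Fix $d\ge3$, with $dn$ even. Let $G_0$ be any graph on $V$, and let $R$ be a uniformly random simple $d$-regular graph on $V$. Set $G=G_0+R$, adding edge multiplicities.

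**Model 2 (Independent).** Fix $\delta>0$ and let $(1+\delta)\frac{\log n}{n}\le p\le\frac12$. Each pair $uv$ is independently an edge of $G$, with an arbitrary probability $p_{uv}\in[p,1-p]$.

Model 1 places no restriction on the degrees or connectivity of $G_0$. Model 2 includes any simple graph whose pairs are flipped with probability $p$. It also includes block models with probabilities in this range, and the uniformly random graph. All bounds below are uniform in $G_0$ and $(p_{uv})$.

### 4.2 All Non-Constant Features Separate All Nodes

**Theorem 1.** *There is $C=C(d)$ such that in Model 1, w.h.p., the following holds for every non-constant $x$ and every $1\le r\le n$. If*

$$
L\ \ge\ C\Big(\log\frac{n}{s(x)}+\log\log n+\log\frac nr\Big), \tag{2}
$$

*then fewer than $r$ nodes share their color $\chi_L$ with another node. In particular, $\chi_L$ is injective for some $L=O(\log n)$.*

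**Theorem 2.** *There is $C=C(\delta)$ such that in Model 2, w.h.p., $\chi_L$ is injective for every non-constant $x$ and every $L\ge C\log n/\log(np)$.*

Taking $p=1/2$ shows that a constant number of layers suffices on almost all simple graphs. In both models, the walk on $G$ has no lumping other than the two trivial ones.

The proof of Theorem 1 rests on one observation. If two nodes stay together for a round, then the colors of the *random* neighbors of one determine those of the other. The base graph only specifies the rule of this determination. So a partition that barely refines gives a description of $R$ that is too short for a typical random graph. We make this precise at four scales:

| Stage | Progress per round | Number of rounds |
|---|---|---|
| One class dominates | $s$ grows by a factor $5/4$ | $O(1+\log(n/s(x)))$ |
| Entropy is bounded | the entropy of a coarsening grows geometrically | $O(1)$ |
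| Entropy is large | $nH+k\log n$ grows geometrically | $O(\log\log n)$ |
| Most nodes are unique | $w$ shrinks by a factor $4/5$ | $O(1+\log(n/r))$ |

The GAT of Lemma 1 turns these theorems into statements about networks.

**Corollary 1.** *There is a fixed function that returns $D_v$ from the embedding $h_v^{L+1}$ of this GAT whenever $\chi_L(v)$ is unique. It is correct at all but fewer than $r$ nodes under Theorem 1, and at all nodes under Theorem 2.*

For example, suppose that at least 1% of the nodes differ from the most common feature value. Then in Model 1, $O(\log\log n)$ layers recover the exact cardinality at 99% of the nodes.

**Corollary 2.** *In either model, w.h.p., the following holds for every non-constant $x$, with $L$ as in Theorem 1 for $r=1$ or as in Theorem 2. The readout $\sum_vh_v^{L+1}$ of this GAT distinguishes $(G,x)$ from every non-isomorphic graph with features.*

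Hence, given this depth, no isomorphism-invariant model has more discriminative power on these inputs than plain attention.

### 4.3 Optimality

Together with Theorems 1 and 2, the next theorem answers Q1 and Q2.

**Theorem 3.**

1. *Theorem 1 is false for $d=2$. Theorem 2 is false for $p=(1-\delta)\log n/n$ with $0<\delta<1$.*
2. *There is $c=c(d)>0$ with the following property for large $n$. Take any simple $d$-regular graph, any message-passing GNN, and integers $1\le s\le n/2$ and $2\le r\le n/2$. If $L\le c\big(\log\frac ns+\log\log n+\log\frac nr\big)$, then for some binary $x$ with $s(x)=s$, at least $r$ nodes share their embedding $h^L$ with another node.*
3. *If all $p_{uv}=p$ in Model 2, then w.h.p. some non-constant $x$ needs $\Omega(\log n/\log(np))$ rounds before $\chi_L$ is injective.*

## 5 Conclusion

We showed that the loss of cardinality in one attention layer does not persist in deep networks on slightly perturbed graphs, unless the features are constant. Three random edges per node suffice for every base graph and for all features at once.

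These results concern expressive power in exact arithmetic, and the graph that is identified is the perturbed one. They do not show that training finds the separating weights. Preserving cardinality explicitly is still needed for constant features, and it can help shallow networks. Quantitative margins between the embeddings are a natural next question.

## A Proof for Lemma 1

Divide the numerator and denominator of the weighted sum in (1) by $D_v$. Both then depend only on $h_v^{l-1}$ and the distribution of $h^{l-1}$ on $\tilde{\mathcal N}(v)$. The first claim follows by induction.

For the converse, number the countably many possible colors by positive integers. Choose reals $\theta_1,\theta_2,\dots$ that are linearly independent over the countable field $\mathbb F=\mathbb Q(e^{1/5})$. Encode color $i$ as $(i,\theta_i)$. Take $\mathbf W=I$ and $\mathbf a=(-1,0,1,0)^\top$.

Consider a node of color $i$ with color distribution $\mu$. Its total attention on color $j$ is a number $\gamma_j\in\mathbb F$ proportional to $\mu(j)\exp(\mathrm{LeakyReLU}(j-i))$. The second coordinate of its weighted sum is $\sum_j\gamma_j\theta_j$, which determines $\gamma$.

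Suppose that $(i,\mu)$ and $(i',\mu')$ give the same $\gamma$, with $i<i'$. Every node attends to itself, so $\gamma_i,\gamma_{i'}>0$. Then

$$
\frac{\mu(i')}{\mu(i)}e^{i'-i}=\frac{\gamma_{i'}}{\gamma_i}=\frac{\mu'(i')}{\mu'(i)}e^{(i'-i)/5}.
$$

This makes $e^{4(i'-i)/5}$ rational, which is false. Hence $i=i'$, and then $\mu=\mu'$. We can therefore define $f^l$ to return the code of the new color. Linear independence of the $\theta_i$ also gives the claim about sums. ∎

## B Proof for Theorem 1

Throughout, $n$ is large. The constants $c,C>0$ depend only on $d$ and may change between occurrences.

We generate $R$ by the configuration model. Each node has $d$ half-edges, and all $dn$ half-edges are matched uniformly at random. The result is simple with probability bounded away from zero, and is then uniform (Bollobás 1980). So any event that holds w.h.p. in this model also holds w.h.p. in Model 1.

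Any $j$ specified disjoint pairs of half-edges are all matched with probability

$$
\prod_{i=1}^{j}\frac1{dn-2i+1}\le\prod_{i=1}^{j}\frac1{dn/2-i+1}\le\Big(\frac{2e}{dn}\Big)^j. \tag{3}
$$

Write $N_v(S)=B_v(S)+R_v(S)$. Here $R_v(S)$ counts the half-edges at $v$ whose partners are at nodes of $S$, and $B_v(S)$ is the count in $G_0$, including $v$ itself. The cardinality $D_v=B_v(V)+d$ is not random. If $u,v$ lie in one class of $P'$ and $S$ is a union of classes of $P$, then

$$
R_v(S)=\frac{D_v}{D_u}\big(B_u(S)+R_u(S)\big)-B_v(S). \tag{4}
$$

This is the only place where $G_0$ enters.

The *$P$-profile* of $v$ is the multiset of the $d$ classes of $P$ that contain the partners of its half-edges. By (4), within a class of $P'$, one $P$-profile determines all the others.

### B.1 One class dominates

**Lemma 2.** *For small enough $\varepsilon=\varepsilon(d)>0$, w.h.p. every $P$ with $1\le s(P)\le\varepsilon n$ satisfies $s(P')>\frac54s(P)$.*

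*Proof.* Suppose that $P$ violates the claim, and put $s=s(P)$. Let $S$ and $S'$ be the complements of the largest classes of $P$ and $P'$. Then $|S'|\le 5s/4$, and $S\subseteq S'$ if $\varepsilon\le1/4$.

Let $u$ be the least node outside $S'$. By (4), the triple $(S,S',R_u(S))$ determines the set

$$
U=S'\cup\{v\notin S':R_v(S)>0\}.
$$

We have $|U|\le(d+2)s$, and every half-edge at $S$ has its partner in $U$.

There are at most $(d+1)(2en/s)^{5s/4}$ such triples. Fix one. The half-edges at $S$ lie in at least $j=\lceil3s/2\rceil$ distinct edges. Choose $j$ of them from distinct edges, in at most $2^{ds}$ ways. Choose their partners in at most $(d|U|)^j$ ways. By (3), the triple occurs with probability at most $C^s(s/n)^{3s/2}$.

The failure probability is thus at most $\sum_{1\le s\le\varepsilon n}\big(C(s/n)^{1/4}\big)^s$. For small $\varepsilon$, the $s$-th term is at most $2^{-s}$, and each term tends to zero. So the sum is $o(1)$. ∎

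### B.2 Bounded entropy

**Lemma 3.** *There is $\kappa=\kappa(d)\in(0,\frac12]$ with the following property. Fix a partition $Q$ with at most $K$ classes, and prescribe a $Q$-profile $m_v$ for every node $v$. All these profiles occur with probability at most $n^{O_{K,d}(1)}e^{-(1+\kappa)nH(Q)}$.*

*Proof.* For a multiset $m$ of size $d$, let $\mathrm{ord}(m)$ be its number of distinct orderings. Let $(Y_1,\dots,Y_d)$ be a uniform ordering, and write $H(m)=H(Y_1)$. The last entry is determined by the others, so

$$
\log\mathrm{ord}(m)=H(Y_1,\dots,Y_{d-1})\le(d-1)H(m).
$$

If $m$ is constant, both sides vanish. Otherwise $Y_1$ and $Y_2$ are dependent, and the inequality is strict because $d-1\ge2$. There are finitely many multiplicity patterns. Hence, for some $\kappa\in(0,\frac12]$ and all $m$,

$$
\log\mathrm{ord}(m)\le(d-1-\kappa)H(m). \tag{5}
$$

Let $v$ be a uniform node, $Z$ its class, and $Y$ a uniform element of $m_v$. Put $q_{ab}=dn\Pr(Z=a,Y=b)$. We may assume that $q$ is symmetric with even diagonal, since otherwise the profiles cannot occur. Then $H(Y)=H(Z)=H(Q)$.

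Assign to each half-edge the class of its partner. By (5) and $H(Y\mid v)\le H(Y\mid Z)$, the number of assignments consistent with the profiles is

$$
\prod_v\mathrm{ord}(m_v)\le e^{(d-1-\kappa)nH(Y\mid Z)}.
$$

By Stirling's formula, each assignment occurs with probability

$$
\frac{\prod_{a<b}q_{ab}!\,\prod_a(q_{aa}-1)!!}{(dn-1)!!}
\le n^{O(1)}\prod_{a,b}\Big(\frac{q_{ab}}{dn}\Big)^{q_{ab}/2}
=n^{O(1)}e^{-\frac{dn}2H(Z,Y)}.
$$

The combined exponent, divided by $n$, is

$$
\Big(\frac d2-1-\kappa\Big)H(Y\mid Z)-\frac d2H(Q).
$$

The first coefficient is nonnegative and $H(Y\mid Z)\le H(Q)$. So the exponent is at most $-(1+\kappa)H(Q)$. ∎

We also use the following coarsening fact. If $s(P)\ge\varepsilon n$ and $\varepsilon\le1/3$, then $P$ has a coarsening into two classes, each of size at least $\varepsilon n$. Indeed, take the largest class if it has that size. Otherwise, collect classes until their union first reaches that size.

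**Lemma 4.** *For fixed $\varepsilon\in(0,\frac14]$ and $\Lambda>0$, there is a constant $t$ such that, w.h.p., every $P$ with $s(P)\ge\varepsilon n$ has entropy at least $\Lambda$ after $t$ rounds.*

*Proof.* Put $h=\varepsilon\log(1/\varepsilon)$. We claim that for each $K\ge2$ there is $K^*$ for which the following holds w.h.p. If $k(Q)\le K$ and $H(Q)\ge h$, then either $H(Q')\ge\Lambda$, or $Q'$ has a coarsening $Q^*$ with

$$
k(Q^*)\le K^*,\qquad H(Q^*)\ge(1+\kappa/2)H(Q). \tag{6}
$$

The lemma follows from this claim. Start from a two-class coarsening of $P$ as above, which has entropy at least $h$. Then apply the claim and monotonicity $t$ times, where $(1+\kappa/2)^th\ge\Lambda$.

To prove the claim, put $\mu=\kappa h/(4d\log K)$ and $J=\lceil e^{\Lambda/\mu}\rceil$. Call a class of $Q'$ *small* if it has fewer than $n/J$ nodes. If small classes cover at least $\mu n$ nodes, then $H(Q')\ge\mu\log J\ge\Lambda$.

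Otherwise, form $Q^*$ by merging the small classes within each class of $Q$. Then $Q^*$ refines $Q$ and has at most $K^*=J+K$ classes. By (4), the following data determine $Q$ and all $Q$-profiles:

- the list of class sizes of $Q^*$, with $n^{O(1)}$ choices;
- $Q^*$ itself, with at most $e^{nH(Q^*)}$ choices given that list;
- the coarsening $Q$, the list of merged classes, and the profile of the least node in each unmerged class, with $O(1)$ choices;
- the profiles of the nodes in merged classes, with at most $K^{d\mu n}=e^{\kappa hn/4}$ choices.

If (6) fails, then $(1+\kappa)H(Q)\ge H(Q^*)+\kappa h/2$. By Lemma 3, the total probability of failure is at most $n^{O(1)}e^{-\kappa hn/4}=o(1)$. ∎

### B.3 Large entropy

Define the potential $\Psi(P)=nH(P)+k(P)\log n$.

**Lemma 5.** *W.h.p., every partition $P$ satisfies*

$$
\Psi(P')-\Psi(P)\ \ge\ c\,\big(n-k(P')\big)H(P)-Cn.
$$

*Proof.* Fix a partition $P$ and a refinement $Q$. Call the least node of each class of $Q$ its *representative*, and let $T$ be the set of all other nodes. Let $P(v)$ and $Q(v)$ be the classes containing $v$. Put

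$$
a_v=\log\frac n{|P(v)|},\qquad
\Delta k=k(Q)-k(P),\qquad
\Delta\Psi=\Psi(Q)-\Psi(P),\qquad
\Gamma=\frac12\sum_u a_uR_u(T).
$$

**(1) A bound for one pair $(P,Q)$.** We claim that, for every $g$,

$$
\Pr(P'=Q\text{ and }\Gamma\ge g)\le C^ne^{-g}. \tag{7}
$$

Order the classes of $Q$ by their representatives, either increasingly or decreasingly. Orient each edge of $R$ between different classes from the earlier class to the later one. Orient *internal* edges, whose ends lie in one class of $Q$, arbitrarily. Call an edge *forced* if it is internal or its tail is in $T$. Let $\Phi$ be the sum of $a_{\text{head}}$ over the forced edges.

A non-internal edge $uv$ contributes $\frac12(a_u1_{v\in T}+a_v1_{u\in T})$ to $\Gamma$. This equals its average contribution to $\Phi$ over the two orders. An internal edge $uv$ has $a_u=a_v$, so it contributes at least as much to $\Phi$ as to $\Gamma$. Thus $\Phi\ge\Gamma$ for one of the two orders.

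Fix the order, the set of tail half-edges, and the subset of tails that belong to internal edges. There are at most $2\cdot4^{dn}$ choices. Now guess the matching at random, processing the classes of $Q$ in order:

1. Match each internal tail to a uniform half-edge of the current class.
2. Match each remaining tail at the representative to a uniform half-edge among all $dn$.
3. All partners of the representative are now known. Compute the $P$-profiles of the other nodes in the class by (4). For each remaining tail, choose a uniform entry of its node's profile, and then a uniform half-edge of that class of $P$.

The procedure aborts on any inconsistency.

Consider a matching that agrees with the fixed data and has $P'=Q$ and $\Phi\ge g$. Given that earlier guesses were correct, a forced edge is guessed with probability at least $e^{a_{\text{head}}}/(d^2n)$. Any other edge is guessed with probability $1/(dn)$. So this matching is produced with probability at least $e^g(d^2n)^{-dn/2}$. There are therefore at most $e^{-g}(d^2n)^{dn/2}$ such matchings, and (3) gives (7).

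**(2) A union bound over all pairs.** Put $\ell(Q)=\sum_{v\in T}\log(n/|Q(v)|)$. Fix the representatives and the sizes of their classes, in at most $4^n$ ways. Assign every other node independently to a representative, with probability proportional to the size of its class. This produces $Q$ with probability $e^{-\ell(Q)}$. Hence $\sum_Qe^{-\ell(Q)}\le4^n$.

Given $Q$, we specify $P$ by marking the $\Delta k$ representatives that are not least in their class of $P$, and naming that least node for each. It follows that

$$
\sum_{(P,Q)}e^{-\ell(Q)-\Delta k\log n}\le8^n.
$$

Apply (7) with $g=\ell(Q)+\Delta k\log n+C_1n$, for a large constant $C_1$. Since $Q$ refines $P$, we have $\ell(Q)\le\sum_{v\in T}a_v+n(H(Q)-H(P))$. So w.h.p., for every $P$ and with $Q=P'$,

$$
\Gamma-\sum_{v\in T}a_v\le\Delta\Psi+C_1n. \tag{8}
$$

**(3) A lower bound from expansion.** Write $E(A,A')=\sum_{v\in A}R_v(A')$, which is symmetric in $A$ and $A'$. By Bollobás (1988), there is $\beta=\beta(d)\in(0,1]$ such that, w.h.p., every $U\subseteq V$ satisfies

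$$
E(U,V\setminus U)\ge\beta\min(|U|,n-|U|).
$$

For $0\le t\le\log n$, put

$$
U=\{v:a_v>t\},\qquad Z=V\setminus U,\qquad X=U\cap T,\qquad Y=U\setminus T.
$$

With integrals over this range of $t$,

$$
2\Gamma=\int E(T,U)\,dt,\qquad \sum_{v\in T}a_v=\int|X|\,dt,\qquad nH(P)=\int|U|\,dt.
$$

We have $E(X,U)=d|X|-E(X,Z)$ and $E(Z\cap T,U)\ge E(Z,U)-d|Z\setminus T|$. Adding these and using $d\ge3$ gives

$$
E(T,U)-2|X|\ge|X|+E(Y,Z)-d|Z\setminus T|. \tag{9}
$$

Next, $E(U,Z)\le d|X|+E(Y,Z)$ and $|X|+|Z|\ge|T|$. Therefore

$$
(d+1)\big(|X|+E(Y,Z)\big)\ge|X|+E(U,Z)\ge\beta\min(|U|,|T|)\ge\frac{\beta|U||T|}{n}.
$$

Finally, $Z$ is a union of at most $e^t$ classes of $P$. So it contains at most $e^t+\Delta k$ representatives, and $\int|Z\setminus T|\,dt\le n+\Delta\Psi$. Integrating (9) now gives

$$
2\Big(\Gamma-\sum_{v\in T}a_v\Big)\ge\frac{\beta}{d+1}|T|\,H(P)-d(n+\Delta\Psi).
$$

Combine this with (8) and $|T|=n-k(P')$. ∎

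### B.4 Most nodes are unique

**Lemma 6.** *For small enough $\varepsilon=\varepsilon(d)>0$, w.h.p. every $P$ with $1\le w(P)\le\varepsilon n$ satisfies $w(P')<\frac45w(P)$.*

*Proof.* Let $W\supseteq W'$ be the sets of nodes in non-singleton classes of $P$ and $P'$. Put $w=|W|$ and suppose that $|W'|\ge4w/5$. Call a half-edge at $W$ *outgoing* if its partner is outside $W$.

In each non-singleton class of $P'$, choose a node with the fewest outgoing half-edges. Let $T$ consist of the unchosen nodes of $W'$ that have an outgoing half-edge. Let $\rho:T\to W\setminus T$ send each of them to the chosen node of its class.

Let $i$ be the number of edges of $R$ inside $W$, and $j\ge|T|$ the number of outgoing half-edges at $T$. The chosen nodes together have at most $j$ outgoing half-edges. So $d|W'|\le2i+2j$, which gives

$$
i+j\ge6w/5. \tag{10}
$$

Choose $W$, $T$ and the set of outgoing half-edges, in at most $C^w(n/w)^w$ ways. This fixes $i$ and $j$. Then choose:

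- the map $\rho$, in at most $w^j$ ways;
- the edges inside $W$, in at most $(dw)^i$ ways;
- the partners of the $b$ outgoing half-edges at $\rho(T)$, in at most $(dn)^b$ ways.

Every $y\notin W$ is a singleton of $P$. So (4), with $S=\{y\}$, now determines the neighbors in $R$ outside $W$ of every $v\in T$. At most $d^{2j}$ choices remain for the partners of the outgoing half-edges at $T$.

We have specified $i+b+j\le dw$ distinct edges. By (3) and (10), the failure probability for this $w$ is at most

$$
C^w(n/w)^w(w/n)^{6w/5}=\big(C(w/n)^{1/5}\big)^w.
$$

Sum over $w$ as in Lemma 2. ∎

### B.5 Combining the stages

Fix $\varepsilon\le1/4$ for which Lemmas 2 and 6 hold. With $c,C$ from Lemma 5, put $\Lambda=\max(1,4C/(c\varepsilon))$. Assume the conclusions of Lemmas 2, 4, 5 and 6. Each of them concerns all partitions at once.

Start from the partition by feature value. By Lemma 2, we reach $s(P)\ge\varepsilon n$ in $O(1+\log(n/s(x)))$ rounds. By Lemma 4, we reach $H(P)\ge\Lambda$ in $O(1)$ further rounds. Entropy never decreases afterwards.

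A class of size $z\le n/2$ contributes $z\log(n/z)\ge\log n$ to $nH(P)$, and at most one class is larger. So $H(P)\ge1$ implies $\Psi(P)\le3nH(P)$. As long as $w(P')>\varepsilon n$, we have $n-k(P')\ge\varepsilon n/2$. Lemma 5 then gives

$$
\Psi(P')-\Psi(P)\ge\frac{c\varepsilon}{4}nH(P)\ge\frac{c\varepsilon}{12}\Psi(P).
$$

Since $n\le\Psi\le2n\log n$, this lasts for $O(\log\log n)$ rounds. After that $w(P)\le\varepsilon n$, and Lemma 6 gives $w(P)<r$ within $O(1+\log(n/r))$ more rounds. ∎

## C Proof for Theorem 2

We may assume that $\delta\le1$. We may also replace $p$ by $\min(p,n^{-1/2})$. This preserves the hypothesis and changes $\log(np)$ by a factor of at most 2. Put $\lambda=np$.

Generate $G$ by declaring each pair *active* independently with probability $2p$. An active pair is an edge with probability $1/2$. An inactive pair is an edge with probability $(p_{uv}-p)/(1-2p)$.

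Let $X$ count the edges among $b$ given pairs, of which $A$ are active. Given the active set, every value of $X$ has probability at most $(A+1)^{-1/2}$, and at most $1/2$ if $A\ge1$. Since $\mathbb E[1/(A+1)]\le1/(2pb)$, Jensen's inequality gives

$$
\max_z\Pr(X=z)\le\min\Big\{\frac{1+e^{-2pb}}2,\ (2pb)^{-1/2}\Big\}. \tag{11}
$$

For a sum $Z$ of independent indicators with mean at least $\mu$, the Chernoff bound states that $\Pr(Z\le\theta\mu)\le e^{-(1-\theta+\theta\log\theta)\mu}$ for $0<\theta<1$. So we can fix $0<\xi\le\delta/12$ such that, for all such $Z$ and all $y>0$,

$$
\mathbb EZ\ge(1-3\xi)y\quad\Longrightarrow\quad\Pr(Z\le\xi y)\le e^{-(1-\delta/4)y}. \tag{12}
$$

Let $0<\eta\le\xi/2$ be a sufficiently small constant.

**(1) The minority spreads.** We claim that, w.h.p., every $P$ with $1\le s=s(P)\le\eta n$ satisfies $s(P')\ge z$, where $z=\eta\min(\lambda s,n)$.

Suppose not, and let $S$ be the complement of the largest class of $P$. The largest class of $P'$ lies in $V\setminus S$. It contains one of the first $\lceil z\rceil$ nodes of $V\setminus S$, say $u$. Then fewer than $z$ nodes $v\notin S$ have $\pi_v(S)\ne\pi_u(S)$.

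Fix $S$ and $u$. Expose the pairs inside $V\setminus S$ and the pairs at $u$. For $v\notin S$, the number $N_v(V\setminus S)\ge1$ is now known, so $\pi_v(S)$ is a strictly increasing function of $N_v(S)$. The events $\pi_v(S)\ne\pi_u(S)$, for $v\notin S\cup\{u\}$, are independent. By (11), each has probability at least $(1-e^{-2ps})/2$.

If $ps\le\xi$, the expected number of these events is at least $(1-3\xi)\lambda s$. There are at most $n^se^{\xi\lambda s}$ choices of $(S,u)$. By (12), the failure probability for this $s$ is at most

$$
n^se^{-(1-\delta/3)\lambda s}\le n^{-\delta s/3}.
$$

These bounds sum to $o(1)$.

If $ps>\xi$, the expected number is at least $c_0n$, where $c_0=(1-e^{-2\xi})/4$. For $\eta\le c_0/2$, the total failure probability is at most $n(e/\eta)^{\eta n}e^{-c_0n/8}$. This is $o(1)$ for small $\eta$, which proves the claim.

We thus reach $s(P)\ge\eta n$ in $O(\log n/\log\lambda)$ rounds.

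**(2) Large classes break up.** In parts (2) and (3), we use active pairs and (11) with $p_0=\log n/n\le p$ in place of $p$.

Both parts use the same exposure argument. Fix a partition $Q$, a set $T$, a map $\rho:T\to V\setminus T$, and a set $F\supseteq T\cup\rho(T)$. Say that $\rho$ *agrees* if $v$ and $\rho(v)$ lie in one class of $Q'$ for every $v\in T$. Expose all pairs except those joining some $v\in T$ to a node outside $F\cup Q(v)$.

All shares at $\rho(v)$ are now known, and so is $N_v(Q(v))\ge1$. Agreement therefore determines $D_v$. Hence it determines the number of edges from $v$ to $A\setminus F$, for every class $A\ne Q(v)$. These numbers are independent over all pairs $(v,A)$.

Now fix constants $K\ge2$, $\sigma>0$ and $0<\gamma\le\sigma/8$. Put $\tau=\lceil\gamma n\rceil$ and $m=\lfloor(\log n)^{(K-1)/3}\rfloor$. We claim that the following holds w.h.p. If $Q$ has $K$ classes, each of size at least $\sigma n$, then any $m$ or fewer classes of $Q'$ cover fewer than $m+\tau$ nodes.

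Otherwise some $\rho$ agrees, with $|T|=\tau$ and $|\rho(T)|\le m$. There are at most $(4K)^nm^\tau$ choices of $(Q,T,\rho)$. With $F=T\cup\rho(T)$, every class has at least $\sigma n/2$ nodes outside $F$. By (11), the failure probability is at most

$$
(4K)^n\,m^\tau\,(\sigma\log n)^{-(K-1)\tau/2}=o(1).
$$

Apply this claim first to a two-class coarsening of $P$, with $\sigma=\eta$ and $\gamma=\eta/8$. After one round every class has at most $n/50$ nodes. We can then coarsen greedily into seven classes, each of size at least $n/14$.

Apply the claim again with $K=7$, $\sigma=1/14$ and $\gamma=\xi^2/4$. From now on, $m=\lfloor\log^2n\rfloor$ and $\tau=\lceil\xi^2n/4\rceil$. After this round, merge the $m$ largest classes. Every other class has at most $n/m$ nodes, so these classes can be packed into at most $m+1$ groups of size at most $2n/m$.

We obtain a coarsening $Q$ with the following property:

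$(*)$ $Q$ has at most $m+2$ classes, and its classes of size at most $2n/m$, called *bins*, cover at least $n-m-\tau$ nodes.

**(3) Most nodes become unique.** We claim that, w.h.p., every $Q$ satisfying $(*)$ has $w(Q')<2\tau$.

Otherwise $n-k(Q')\ge\tau$, so some $\rho$ with $|T|=\tau$ agrees. Choose $F\supseteq T\cup\rho(T)$ of size $2\tau$. There are $e^{O(n\log\log n)}$ triples $(Q,T,F)$.

For each triple, let $I$ count the pairs $(v,A)$ such that $v\in T$, $A\ne Q(v)$ is a bin, and an active pair joins $v$ to $A\setminus F$. This is a sum of independent indicators. Since $p_0|A|=o(1)$ for bins,

$$
\mathbb EI\ge(1-o(1))\,2p_0\tau\,(n-m-3\tau-2n/m)\ge1.8\,\tau\log n.
$$

The Chernoff bound gives $\Pr(I<1.6\,\tau\log n)=e^{-\Omega(n\log n)}$. So w.h.p. $I\ge1.6\,\tau\log n$ for all triples.

Condition on such an active set. By the exposure argument, each $\rho$ agrees with probability at most $2^{-I}\le n^{-1.1\tau}$. There are at most $n^\tau$ maps for each triple. A union bound proves the claim.

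By monotonicity, the actual partition now satisfies $w(P)\le\xi^2n$.

**(4) The remaining classes disappear.** Say that a third node *splits* a pair of nodes if it is adjacent to exactly one of them. This happens with probability at least $2p(1-p)$.

Fix $j$ disjoint pairs, where $1\le j\le\xi/p$. The other nodes split at least one of these pairs independently of each other. The expected number that do so is at least

$$
(n-2j)\big(1-e^{-2p(1-p)j}\big)\ge(1-3\xi)\,2\lambda j.
$$

There are at most $n^{2j}$ such families of pairs. By (12), w.h.p. every such family, for every such $j$, is split by more than $2\xi\lambda j$ nodes.

Suppose that $w(P)\le\xi^2n$. A singleton $\{y\}$ of $P$ cannot split a pair lying in one class of $P'$, because its share would be zero at exactly one member of the pair. So $P'$ cannot contain $\lfloor\xi/p\rfloor$ disjoint such pairs, since $2\xi\lambda\lfloor\xi/p\rfloor\ge\xi^2n$.

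The maximum number $j$ of disjoint such pairs therefore satisfies $2\xi\lambda j\le w(P)$. Hence

$$
w(P')\le3j\le\frac{2w(P)}{\xi\lambda}.
$$

After $O(\log n/\log\lambda)$ further rounds, $w=0$. ∎

## D Proof for Corollaries 1 and 2

By Lemma 1, $h_v^{L+1}$ determines $\chi_{L+1}(v)$. This color records the share at $v$ of its own color $\chi_L(v)$. If that color is unique, the share is $1/D_v$. Taking the reciprocal proves Corollary 1.

For Corollary 2, Theorems 1 and 2 make $\chi_L$ injective on $(G,x)$. Any graph with features that has the same readout has the same multiset of colors $\chi_{L+1}$. So there is a bijection between the two node sets that preserves $\chi_{L+1}$. It also preserves $\chi_L$ and the features, and $\chi_L$ is injective on both graphs.

In either graph, the number of edges between distinct nodes $v$ and $u$ is $\pi_v(\{u\})/\pi_v(\{v\})$. This is determined by $\chi_{L+1}(v)$ and $\chi_L(u)$. The bijection is therefore an isomorphism. ∎

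## E Proof for Theorem 3

**(1)** Let $G_0$ be empty and $d=2$. Reflecting one cycle of $R$ about one of its nodes gives a non-identity automorphism with a fixed node. Label the nodes by their orbits. These features are non-constant, and no GNN separates two nodes of one orbit.

If all $p_{uv}=(1-\delta)\log n/n$, then w.h.p. there are two isolated nodes. Give both feature 0, and give all other nodes feature 1. The two isolated nodes are never separated.

**(2)** Let $M$ be the largest of $\log(n/s)$, $\log\log n$ and $\log(n/r)$. Choose $c=1/(6\log(d+1))$, so that $(d+1)^L\le e^{M/2}$. A ball of radius $L$ has at most $(d+1)^L$ nodes. On a regular graph, all nodes whose radius-$L$ ball carries only feature 0 have the same embedding $h^L$.

- If $M=\log(n/s)$, place $s$ ones anywhere. At most $se^{M/2}=ne^{-M/2}\le n/2$ nodes are within distance $L$ of them. All other nodes share one embedding.
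- If $M=\log(n/r)$, the radius-$L$ balls around any $r$ nodes cover at most $re^{M/2}\le n/2$ nodes. Place the $s$ ones outside these balls.
- If $M=\log\log n$, place $s$ ones anywhere. One layer turns $k$ distinct embeddings into at most $k^{d+1}$. So there are at most $2^{(d+1)^L}\le2^{\sqrt{\log n}}\le n/2$ embeddings after $L$ layers.

In each case at least $r$ nodes share their embedding with another node.

**(3)** By the Chernoff bound, w.h.p. all degrees are at most $4np$. Give one node feature 1 and all others feature 0. All nodes at distance more than $L$ from the marked node have the same color $\chi_L$. So injectivity requires $(4np+1)^L\ge n-1$. ∎
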